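# Towards Safe Sliding Windows in Adversarial Example Game: Remember Little or Almost Everything

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully Randomized Adversarial Training (FRAT) is analyzed with an attacker who responds to the average of all past classifiers. To save memory, it is run with a sliding window instead. One would expect a longer window to be a safer approximation. We show that this is false, and we determine which windows keep the convergence guarantee.

Let $U$ be the range of the loss, $\alpha$ the rate of the weight update and $\beta$ the regularization level. For the continuous-time flow without transport, a regular window schedule $W(t)$ leads to a mixed Nash equilibrium in every game if and only if
$$\lim_{t\to\infty}W(t)\le \frac{2\pi^2\beta}{\alpha U^2}\qquad\text{or}\qquad \lim_{t\to\infty}\frac{W(t)}{t}=1 .$$
Constant windows below the threshold retain the global $\tilde O(1/T)$ rate of full memory, for any dimension and any number of models. Between the two regimes even the time-averaged classifier can fail, so forgetting only the oldest one percent of the history is unsafe.

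## 1 Introduction

Randomized classifiers can resist adversarial examples better than deterministic ones (Pinot et al. 2020). When the attacker may also randomize, the resulting game has a Mixed Nash Equilibrium (MNE) (Meunier et al. 2021).

Xie et al. (2023) proposed FRAT to compute such an equilibrium. In its continuous-time limit, the classifier follows a Wasserstein-Fisher-Rao (WFR) flow, and the attacker plays a Logit Best Response (LBR) to the classifier's whole history. They prove a primal-dual gap of $\tilde O(1/T)$ when the transport rate is $O(1/T^2)$.

Storing the whole history is too expensive. Xie et al. therefore suggest a sliding window as a surrogate, and their CIFAR experiments use a window of one iterate. Their analysis does not cover this change, and it leaves a natural question: *how much of the past should the attacker remember?*

In this paper, we answer this question for the flow. Our contributions are as follows.

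1. We prove global convergence in every game for windows of length $W\le W_*:=2\pi^2\beta/(\alpha U^2)$. Below $W_*$, the full-memory rate is kept up to the factor $(1-W/W_*)^{-1}$. The constant $2\pi^2$ is optimal. The proof uses a frequency-domain inequality for the square roots of the attacker's densities, which loses nothing in the nonlinear regime.

2. We prove that every longer window fails in some game, unless it covers all but $o(t)$ of the history. For unbounded sublinear windows, two models suffice, and the excess robust loss can approach $U/12$. For a window that covers any fixed fraction $w<1$ of the history, we construct a stable oscillation in logarithmic time, which averaging does not remove.

## 2 Related Works

**Flows for finding MNE.** The analysis of Xie et al. combines a regret bound for the WFR flow (Chizat 2022; Domingo-Enrich et al. 2020) with a potential for logit fictitious play (Perkins and Leslie 2014). We reuse the first ingredient and their splitting of the gap. The second ingredient needs the full average. Our bound for nearly complete windows adapts the no-regret identity of continuous fictitious play (see Viossat and Zapechelnyuk 2013). Mourrat and Pillaud-Vivien (2026) construct oscillations for mean-field Langevin descent-ascent, a different flow that has no memory.

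**Learning with bounded recall.** Zapechelnyuk (2008) and Schneider and Vodrahalli (2024) show that standard learners with a fixed window can have linear regret against a specially designed opponent. Here the opponent is a prescribed no-regret learner, and the answer depends on the window length. Our cycle for sublinear windows resembles the reward sequence of Schneider and Vodrahalli, but the dynamics must generate it on their own.

**Equations with distributed delay.** The number $\pi^2/2$ is the known *local* stability threshold for scalar feedback averaged over a unit interval. Ben-Khalifa, El-Azouzi, and Hayel (2017) find a supercritical Hopf bifurcation there for two-strategy replicator dynamics. Nakata (2018) constructs periodic solutions beyond it for the logistic equation. Our counterexample for bounded windows uses this mechanism.

Global results are harder. The classical $3/2$-criteria are scalar and stop short of the local threshold (see Liz, Tkachenko, and Trofimchuk 2002). Closing that gap for Wright's equation required a computer-assisted proof (van den Berg and Jaquette 2018). Our global bound is sharp for a class of measure-valued systems. Combining monotonicity inequalities through frequency-dependent multipliers is an idea of Popov (1961) and Zames and Falb (1968). We are not aware of earlier versions of our multiplier or of the classification of growing windows.

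## 3 Problem Setting and Algorithm

### 3.1 Problem Setting

Let $(x_i,y_i)_{i=1}^N$ be the data and write $\ell_i(\theta,x)=\ell(\theta,(x,y_i))$. The classifier chooses a probability measure $\mu$ on $\Theta$. The attacker chooses $\nu=(\nu_1,\dots,\nu_N)$, where $\nu_i$ is a probability measure on the ball $\mathbb B_\varepsilon(x_i)$. Put
$$V_\nu(\theta)=\frac1N\sum_i\int\ell_i(\theta,x)\,d\nu_i(x),\qquad \mathcal L(\mu,\nu)=\langle\mu,V_\nu\rangle=\int V_\nu\,d\mu .$$

**Entropy regularization.** Let $u_i$ be uniform on $\mathbb B_\varepsilon(x_i)$. Set $\mathcal H(\nu)=\frac1N\sum_i\mathrm{KL}(\nu_i\|u_i)$ and $\mathcal L_\beta=\mathcal L-\beta\mathcal H$, with $\beta>0$. The regularized robust loss is
$$F(\mu)=\max_\nu\mathcal L_\beta(\mu,\nu)=\frac\beta N\sum_i\log\int e^{\langle\mu,\ell_i(\cdot,x)\rangle/\beta}\,du_i(x).$$
The maximizer $\mathrm{LBR}(\mu)$ has densities proportional to these integrands. We write $(\mu^*,\nu^*)$ for an MNE of the regularized game (Appendix A), and set $F^*=F(\mu^*)$ and $V^*=V_{\nu^*}$.

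### 3.2 The Windowed Flow

A *regular schedule* is a positive $C^1$ function $W$ on a half-line such that $W(t)\le t$, $0\le W'\le1$, and $W'(t)$ has a limit as $t\to\infty$. Thus the window never shrinks, and forgotten models never return.

Choose a warm-up time $t_0$ in this half-line, and rates $\alpha>0$ and $\gamma\ge0$. With $V_t=V_{\nu_t}$, the flow is
$$\dot\mu_t=\gamma\nabla\!\cdot(\mu_t\nabla V_t)-\alpha\mu_t\big(V_t-\langle\mu_t,V_t\rangle\big),\qquad\mu_0=\mu^0,\tag{1}$$
$$\nu_t=\begin{cases}\nu^0,&t<t_0,\\ \mathrm{LBR}(\hat\mu_t),&t\ge t_0,\end{cases}\qquad \hat\mu_t=\frac1{W(t)}\int_{t-W(t)}^t\mu_s\,ds.\tag{2}$$
The outputs $\bar\mu_T$ and $\bar\nu_T$ are the averages over $[0,T]$. The WFR-LBR flow of Xie et al. is the case $W(t)=t$, $t_0=1$.

## 4 Analysis

This section states the results. The proofs are in Appendix B.

**Assumption 1.** Each $\ell_i$ is continuous with values in $[0,U]$. It is $G$-Lipschitz in $\theta$, and $\nabla_\theta\ell_i$ is uniformly Lipschitz in $\theta$.

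**Assumption 2.** $\Theta$ is a compact Riemannian manifold without boundary, of dimension $d\ge0$. The case $d=0$ is a finite set of models.

**Assumption 3.** $\mathcal H(\nu^0)<\infty$, and $\mu^0$ gives mass at least $e^{-K}\delta^d$ to every ball of radius $\delta\le1$.

We measure accuracy by the primal-dual gap
$$\mathcal G(T)=F(\bar\mu_T)-\min_\mu\mathcal L_\beta(\mu,\bar\nu_T)\ \ge\ F(\bar\mu_T)-F^*.$$
Following Xie et al., write $\mathcal G=\mathcal R_\mu+\mathcal R_\nu$, where
$$\mathcal R_\mu(T)=\frac1T\int_0^T\mathcal L(\mu_t,\nu_t)\,dt-\min_\mu\mathcal L(\mu,\bar\nu_T).$$
Throughout, $T\ge\max\{1,t_0\}$, and $C$ denotes a universal constant.

### 4.1 Convergence Analysis

The first lemma is the known regret bound for (1), in a convenient form.

**Lemma 1.** For every schedule,
$$\mathcal R_\mu(T)\le R(T):=\frac{K+d\log T}{\alpha T}+\frac GT+\frac{\gamma G^2T}2 .$$

To treat the attacker, let $\sqrt\nu=(\sqrt{d\nu_i/du_i})_{i\le N}$, viewed in the Hilbert space with norm $\|h\|^2=\frac1N\sum_i\int h_i^2\,du_i$. Define $e_t=\sqrt{\nu_t}-\sqrt{\nu^*}$, $D_t=V_t-V^*$, and
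$$E=\frac1T\int_{t_0}^T\|e_t\|^2dt,\qquad X=\frac1T\int_{t_0}^T\langle\hat\mu_t-\mu_t,D_t\rangle\,dt .$$
The quantity $X$ measures what the attacker loses by aiming at an outdated classifier. The next lemma is our main estimate.

**Lemma 2.** Suppose that $W$ is constant and $\lambda:=W/W_*\le1$. Then
$$X\le4\lambda\beta E+CW\Big(\frac{U+\beta}T+\gamma G^2\Big).$$

The two lemmas give convergence for short windows.

**Theorem 1.** Suppose that $W$ is constant and $\lambda=W/W_*\le1$. Put
$$r=R(T)+C\Big(\frac{t_0\,(U+\beta+\beta\mathcal H(\nu^0))}T+\gamma WG^2\Big).$$
Then
$$\mathcal G(T)\le\min\Big\{\frac r{1-\lambda},\ r+4\sqrt{3\beta r}\Big\}.$$
If $\gamma=0$, then $\mathcal G(T)\to0$ for every regular schedule with $\lim W\le W_*$.

With the choice $\gamma=O(1/T^2)$ of Xie et al., the gap is $\tilde O(1/T)$ below the threshold and $\tilde O(1/\sqrt T)$ at it. Nearly complete windows are easier.

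**Theorem 2.** For every regular schedule,
$$\mathcal G(T)\le R(T)+2U\Big(1-\frac{W(T)}T\Big)+\frac{t_0\,(U+\beta\mathcal H(\nu^0))}T .$$

### 4.2 Non-convergence Analysis

Bounded and proportional windows both lead to the scalar equation
$$\zeta'(\tau)=-L\zeta(\tau)-\kappa f\Big(\int_0^1e^{-Ls}g(\zeta(\tau-s))\,ds\Big).\tag{3}$$
For bounded windows, $L=0$. For proportional windows, $e^{-L}$ is the forgotten fraction and $\tau$ is logarithmic time.

**Lemma 3.** For each $L\ge0$ there is $\kappa_L>0$, with $\kappa_0=\pi^2/2$, such that the following holds. Let $f$ and $g$ be smooth and Lipschitz, with value $0$ and derivative $1$ at the origin. The function $f$ may depend smoothly on $\kappa$. Assume that:

- $g$ is odd and $g'''(0)<0$;
- at $\kappa=\kappa_L$, we have $f'''(0)\le0$, and $|f''(0)|$ is sufficiently small in terms of $L$ and $g$.

Then, for $\kappa$ slightly above $\kappa_L$, equation (3) has a nonconstant, orbitally exponentially stable periodic solution, whose amplitude tends to $0$ as $\kappa\downarrow\kappa_L$. It attracts every sufficiently small nonzero constant history. For each such history and each $\delta>0$, the solution eventually stays within $\delta$ of the periodic orbit under any additive forcing of sufficiently small supremum norm.

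**Theorem 3.** Fix $\alpha,\beta,U>0$ and $\gamma=0$. Let $W$ be a regular schedule satisfying one of the following:

- (a) $W_*<\lim W<\infty$;
- (b) $W(t)\to\infty$ and $W(t)/t\to0$;
- (c) $W(t)/t\to w\in(0,1)$.

Then there are a smooth game with one scalar data point and initial distributions, satisfying Assumptions 1–3, such that for a sufficiently long warm-up
$$\limsup_{T\to\infty}F(\bar\mu_T)>F^* .$$
In (a) and (b), there are only two models and $\limsup$ can be replaced by $\liminf$. In (c), $\Theta$ is a circle. In (b), and in (a) for constant $W$, any warm-up is allowed.

In these games the unregularized value also equals $F^*$, and $\max_\nu\mathcal L(\mu,\nu)\ge F(\mu)$. The output is therefore suboptimal for the original adversarial example game as well.

### 4.3 The Safe Schedules

Fix $\alpha,\beta,U>0$. Call a schedule *safe* if, with $\gamma=0$, we have $\mathcal G(T)\to0$ for every game, initialization and warm-up allowed above. Theorems 1–3 exhaust the regular schedules, which gives our main result.

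**Theorem 4.** A regular schedule is safe if and only if
$$\lim_{t\to\infty}W(t)\le\frac{2\pi^2\beta}{\alpha U^2}\qquad\text{or}\qquad\lim_{t\to\infty}\frac{W(t)}t=1 .$$

## 5 A Worked Example

Take two models $\theta=\pm1$ and the loss $\ell=\frac U2(1+\theta\varphi(x))$ on $x\in[-1,1]$. Here $\varphi$ is smooth, with mean $0$, maximum $1/3$ and minimum $-1$. The optimal classifier mixes the two models equally. Windows of length at most $W_*$ find this mixture, and so does full memory.

Now take $W(t)=t^a$ with any $a\in(0,1)$, a small $\beta$, and an initialization that sufficiently favors $\theta=1$. Appendix B.6 computes the limit of $\bar\mu_T$. As $\beta\to0$, this limit puts weight $3/4$ on $\theta=1$, and its excess robust loss tends to $U/12$. Neither number depends on $a$ or $\alpha$.

## 6 Conclusion

The sliding window of FRAT is safe when it is short or almost complete, and unsafe in between. The short window that is used in practice converges for a different reason from the full average that it replaces. Our results concern the continuous-time flow with exact logit responses. We have not determined the sharp threshold for the discrete algorithm with sampling noise.

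## Appendix A. The Regularized Equilibrium

The function $F$ is convex and weakly continuous, with values in $[0,U]$. It therefore has a minimizer $\mu^*$. Its first variation at $\mu$ is $V_{\mathrm{LBR}(\mu)}$. With $\nu^*=\mathrm{LBR}(\mu^*)$, optimality gives
$$\langle\mu-\mu^*,V^*\rangle\ge0\quad\text{for all }\mu,\tag{4}$$
so $(\mu^*,\nu^*)$ is an MNE. Since $F\ge0$, we also have $\beta\mathcal H(\mathrm{LBR}(\mu))\le U$. Finally, $\mathcal L\ge 0$ and the convexity of $\mathcal H$ give
$$T\mathcal R_\nu(T)\le TF(\bar\mu_T)-\int_{t_0}^T\mathcal L_\beta(\mu_t,\nu_t)\,dt+t_0\beta\mathcal H(\nu^0).\tag{5}$$

## Appendix B. Deferred Proofs

### B.1 Proof of Lemma 1

Let $\dot\theta_t=-\gamma\nabla V_t(\theta_t)$. The measure $\mu_t$ is obtained by moving $\mu^0$ along these paths, with weights proportional to $\exp(-\alpha\int_0^tV_s(\theta_s)ds)$. Differentiating the normalizing constant gives
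$$\int_0^T\langle\mu_t,V_t\rangle dt=-\frac1\alpha\log\int e^{-\alpha\int_0^TV_t(\theta_t)dt}\,d\mu^0(\theta_0).$$
Let $\theta^\circ$ minimize $\int_0^TV_t\,dt$. Restrict the integral to starting points within $1/T$ of $\theta^\circ$. They have mass at least $e^{-K}T^{-d}$ and satisfy $V_t(\theta_t)\le V_t(\theta^\circ)+G/T+\gamma G^2t$. ∎

### B.2 Proof of Lemma 2

Rescale time so that $W=1$. This multiplies $\alpha$ and $\gamma$ by $W$, so now $\alpha U^2=2\pi^2\lambda\beta$ and $t_0\ge1$. Unmarked time integrals run over $[t_0,T]$. We write $\mathrm{Err}$ for any term of absolute value at most $C(U+\beta+\gamma G^2T)$.

**Step 1: identities for the attacker.** For any two attacks with densities, Cauchy–Schwarz gives
$$\|V_\nu-V_{\nu'}\|_\infty\le\frac U{2N}\sum_i\|\nu_i-\nu_i'\|_1\le U\|\sqrt\nu-\sqrt{\nu'}\|.\tag{6}$$
Up to a term independent of $x$, $\beta\log(d\nu_{t,i}/du_i)$ equals $\langle\hat\mu_t,\ell_i(\cdot,x)\rangle$. Also $\partial_t\hat\mu_t=\mu_t-\mu_{t-1}$. Differentiating in $t$ and integrating against $\dot\nu_{t,i}$ yields
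$$I:=\int\langle\mu_t-\mu_{t-1},\dot D_t\rangle dt=4\beta\int\|\dot e_t\|^2dt.\tag{7}$$
The derivative of $F(\hat\mu_t)-\langle\hat\mu_t,V^*\rangle$ is $\langle\mu_t-\mu_{t-1},D_t\rangle$. Hence
$$\int\langle\mu_t-\mu_{t-1},D_t\rangle dt=\mathrm{Err}.\tag{8}$$

**Step 2: the multiplier.** By (1), for a test function $\psi$,
$$\langle\dot\mu_s,\psi\rangle=-\alpha\,\mathrm{Cov}_{\mu_s}(\psi,V_s)-\gamma\langle\mu_s,\nabla\psi\cdot\nabla V_s\rangle.\tag{9}$$
In particular, $|\langle\dot\mu_s,D_t\rangle|\le\alpha U^2+2\gamma G^2$. Unit intervals at the ends of the integrals below therefore contribute only $\mathrm{Err}$.

Integration by parts gives
$$4(\hat\mu_t-\mu_t)=-2(\mu_t-\mu_{t-1})-\int_{-1/2}^{1/2}4a\,\dot\mu_{t-1/2+a}\,da .$$
Pair this with $D_t$, integrate, use (8), and substitute $s=t-\frac12+a$. Then
$$4TX=\int_{t_0}^{T-1}\!\!\int_0^{1/2}4a\,\langle\dot\mu_s,D_{s+1/2+a}-D_{s+1/2-a}\rangle\,da\,ds+\mathrm{Err}.$$
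The outer integral is read as zero if $T<t_0+1$. Integrating by parts in (7) gives
$$I=\int_{t_0}^{T-1}\langle\dot\mu_s,D_{s+1}-D_s\rangle ds+\mathrm{Err}.$$
Now define
$$b=\frac12-\frac4{\pi^2}>0,\qquad\rho(da)=4a\,\mathbf 1_{[0,1/2]}\,da+b\,\delta_{1/2},$$
$$\psi_s=\int\big(D_{s+1/2+a}-D_{s+1/2-a}\big)\rho(da).$$
Adding the two identities and applying (9), we obtain
$$4TX+bI\le\frac\alpha2\int\mathrm{Var}_{\mu_s}(V_s)\,ds+\frac\alpha2\int_{t_0}^{T-1}\|\psi_s\|_\infty^2ds+\mathrm{Err}.\tag{10}$$

**Step 3: the variance term.** Since $D_s=V_s-V^*$,
$$\mathrm{Var}_{\mu_s}(V_s)\le2\,\mathrm{Cov}_{\mu_s}(V^*,V_s)+\|D_s\|_\infty^2 .$$
Taking $\psi=V^*$ in (9) shows that $\alpha\int\mathrm{Cov}_{\mu_s}(V^*,V_s)ds=\mathrm{Err}$. By (6),
$$\alpha\int\mathrm{Var}_{\mu_s}(V_s)\,ds\le\alpha U^2\int\|e_s\|^2ds+\mathrm{Err}.\tag{11}$$

**Step 4: the frequency estimate.** Direct integration gives
$$\int2\sin(\pi a)\,\rho(da)=\frac8{\pi^2}+2b=1,\qquad\int\frac{2a\cos(\pi a)}\pi\,\rho(da)=\frac{4b}{\pi^2}.\tag{12}$$
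By (6), Cauchy–Schwarz and the first identity in (12),
$$\|\psi_s\|_\infty^2\le U^2\int\frac{\|e_{s+1/2+a}-e_{s+1/2-a}\|^2}{2\sin\pi a}\,\rho(da).\tag{13}$$

For $0<y_0\le\pi/2$ and all real $y$,
$$\sin^2y\le\sin^2y_0+\frac{\sin2y_0}{2y_0}(y^2-y_0^2).$$
Indeed, $\sin^2y$ is a concave function of $y^2$ for $|y|\le\pi/2$, and the right side is its tangent line. Beyond that range the right side is at least $1$. Take $y=a\omega$ and $y_0=\pi a$. Then (12) gives, for all real $\omega$,
$$\int\frac{4\sin^2(a\omega)}{2\sin\pi a}\rho(da)\le1+\frac{4b}{\pi^2}(\omega^2-\pi^2)=\frac{16}{\pi^2}-1+\frac{4b}{\pi^2}\omega^2 .\tag{14}$$

Extend $e$ from $[t_0,T]$ to $\mathbb R$ by interpolating linearly to zero on the two adjacent unit intervals. Since $\|e_t\|^2\le2$, this changes $\int\|e\|^2$ and $\int\|\dot e\|^2$ by bounded amounts. Plancherel's theorem for Hilbert-valued functions, with (13) and (14), gives
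$$\alpha\int_{t_0}^{T-1}\|\psi_s\|_\infty^2ds\le\alpha U^2\int\Big[\Big(\frac{16}{\pi^2}-1\Big)\|e_s\|^2+\frac{4b}{\pi^2}\|\dot e_s\|^2\Big]ds+\mathrm{Err}.\tag{15}$$

Insert (11) and (15) into (10), and use (7) and $\alpha U^2=2\pi^2\lambda\beta$. The result is
$$4TX+bI\le16\lambda\beta TE+\lambda bI+\mathrm{Err}.$$
Since $I\ge0$ and $\lambda\le1$, the terms in $I$ can be dropped. Undoing the rescaling proves the lemma. ∎

### B.3 Proof of Theorem 1

The measure $T\bar\mu_T-\int_{t_0}^T\hat\mu_t\,dt$ is nonnegative and has mass $t_0$. By convexity, $TF(\bar\mu_T)\le\int_{t_0}^TF(\hat\mu_t)dt+Ut_0$. Moreover,
$$F(\hat\mu_t)-\mathcal L_\beta(\mu_t,\nu_t)=\langle\hat\mu_t-\mu_t,V^*+D_t\rangle,\qquad\Big|\int_{t_0}^T\langle\hat\mu_t-\mu_t,V^*\rangle dt\Big|\le UW .$$
Together with (5) and Lemmas 1 and 2, this gives
$$\mathcal G(T)\le r+4\lambda\beta E.\tag{16}$$

It remains to bound $E$. For $p,q>0$, the inequality $x\operatorname{artanh}x\ge x^2+x^4/3$ at $x=(p-q)/(p+q)$ reads
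$$(p^2-q^2)\log\frac{p^2}{q^2}\ge4(p-q)^2+\frac43\frac{(p-q)^4}{(p+q)^2}.$$
Integrate this with $p=\sqrt{\nu_t}$ and $q=\sqrt{\nu^*}$. By the logit formula, the left side becomes $\langle\hat\mu_t-\mu^*,D_t\rangle/\beta$. Cauchy–Schwarz and $\|p+q\|^2\le4$ then give
$$\langle\hat\mu_t-\mu^*,D_t\rangle\ge4\beta\|e_t\|^2+\tfrac13\beta\|e_t\|^4 .$$
By (4), $\langle\mu_t-\mu^*,D_t\rangle\le\langle\mu_t-\mu^*,V_t\rangle$. Averaging in time and using both lemmas, we get
$$4\beta E+\tfrac13\beta E^2\le X+R(T)+Ut_0/T\le4\lambda\beta E+r.\tag{17}$$
Hence $4(1-\lambda)\beta E\le r$ and $\beta E^2\le3r$. Substitution in (16) proves the two bounds.

Now let $\gamma=0$ and $W(t)\uparrow W_\infty\le W_*$. For large $t$, redefine $\hat\mu_t$ using the fixed length $W_\infty$, and define $e_t$ and $D_t$ from $\mathrm{LBR}(\hat\mu_t)$. The true window average differs from $\hat\mu_t$ by $o(1)$ in total variation. Therefore
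$$\|V_t-V^*-D_t\|_\infty=o(1),\qquad F(\hat\mu_t)=\mathcal L_\beta(\hat\mu_t,\nu_t)+o(1).$$
The exact forms of these relations were used only in (11), (16) and (17). After division by $T$, each of these gains an $o(1)$ term. The second bound thus holds with $r+o(1)$ in place of $r$, and $\mathcal G(T)\to0$. ∎

### B.4 Proof of Theorem 2

Differentiating the formula for $F$ gives
$$\frac d{dt}\big[W(t)F(\hat\mu_t)\big]=\mathcal L_\beta(\mu_t,\nu_t)-(1-W')\,\mathcal L_\beta(\mu_{t-W(t)},\nu_t).$$
By Appendix A, $\mathcal L_\beta(\cdot,\nu_t)\ge-U$. Integration yields
$$W(T)F(\hat\mu_T)\le Ut_0+\int_{t_0}^T\mathcal L_\beta(\mu_t,\nu_t)dt+U(T-W(T)).$$
By convexity, $TF(\bar\mu_T)\le W(T)F(\hat\mu_T)+U(T-W(T))$. Now apply (5) and Lemma 1. ∎

### B.5 Proof of Lemma 3

We use the supercritical Hopf theorem and the saddle-point property for smooth retarded equations (Diekmann et al. 1995, Chapters VIII–X), in the following form.

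> Suppose that, at a critical parameter, one pair of simple nonreal characteristic roots of the equilibrium $0$ crosses the imaginary axis with positive speed. Suppose that all other roots have negative real part, and that the cubic normal-form coefficient has negative real part. Then, just beyond the critical parameter, there is an orbitally exponentially stable periodic solution, whose amplitude tends to zero at the critical parameter. It attracts every sufficiently small history outside the local stable manifold of $0$. That manifold is tangent to the stable spectral subspace.

Write a characteristic root as $z-L$. The characteristic equation of (3) is
$$z+\kappa A(z)=0,\qquad A(z)=\int_0^1e^{-zs}ds .$$
Equivalently, $\kappa=k(z):=-z^2/(1-e^{-z})$. Roots with $\operatorname{Re}z\ge L$ satisfy $|z|\le\kappa$. For $\kappa\le1$ there are none, since then $\operatorname{Re}A(z)>0$. As $\kappa$ grows, roots can enter this half-plane only through points $z=L+i\omega$ with $\omega\ne0$. By symmetry, take $\omega>0$.

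**Step 1: the case $L=0$.** The roots on the line have $\omega=(2n-1)\pi$ and $\kappa=\omega^2/2$. The first pair appears at $\kappa_0=\pi^2/2$. Since $k'(i\pi)=\pi^2/4-i\pi$, it is simple and crosses with positive speed.

**Step 2: roots on the line for $L>0$.** Put $c=e^{-L}$. The equation becomes
$$2L\omega=-\kappa c\sin\omega,\qquad\omega^2-L^2=\kappa(1-c\cos\omega).\tag{18}$$
So $\omega$ lies in some interval $J_n=((2n-1)\pi,2n\pi)$ and is a zero of
$$Q(\omega)=\frac{\omega^2-L^2}{2L\omega}-\frac{1-c\cos\omega}{c|\sin\omega|}.$$
Conversely, each such zero solves (18) for one gain $\kappa>0$.

On $J_n$, the subtracted term is a positive combination of the tangent and cotangent of $(\omega-(2n-1)\pi)/2$. Hence $Q''<0$, and $Q\to-\infty$ at both ends. Also $Q(\omega+2\pi)>Q(\omega)$, and the values of $Q$ at the midpoints tend to infinity. Thus $Q$ has zeros in exactly the intervals from some index on. Each of these contains two simple zeros, except that the first may contain one double zero instead.

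Let $\omega_n$ be the first zero in $J_n$, and let $k_n$ be its gain. By the second equation in (18), any other zero in $J_n$ has a larger gain. We claim that
$$k_n<k_{n+1}.\tag{19}$$
We have $k_n=2L\omega_n/(c|\sin\omega_n|)$ and $\omega_{n+1}<\omega_n+2\pi$. If $\cos\omega_n\le0$, then $|\sin\omega_{n+1}|<|\sin\omega_n|$, and (19) follows.

Otherwise, put $x=\cos\omega_n>0$. Then $Q$ is negative at the midpoint of $J_n$. We also have $Q'(\omega_n)\ge0$ and $\omega_n>L$. These facts give
$$\tfrac32\pi n\le(2n-\tfrac12)\pi<L(1+2/c),\qquad x\le c+c(1-x^2)/L .$$
They imply $x^2\le5/(9n)$, as follows.

- If $n=1$, then $L>0.8$ and $c<0.45$. The assumption $x^2>5/9$ would give $x<0.7$, a contradiction.
- If $n\ge2$, then $L>1.3$ and $nx^2<\frac2{3\pi}(2+c)\,c\,(1+L)^2/L$. This expression decreases for $L\ge1.3$, and it is below $0.54$ at $L=1.3$.

Consequently $\sin^2\omega_n\ge1-\frac5{9n}\ge(\frac{2n}{2n+1})^2$. Hence $k_n<2L(2n+1)\pi/c<k_{n+1}$, which proves (19).

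**Step 3: the first crossing for $L>0$.** Let $\kappa_L=k_n$, where $n$ is the least index for which $\omega_n$ is a simple zero. By (19), only one pair of roots lies on the line at this gain. On each $J_m$,
$$\operatorname{Im}k(L+i\omega)=\frac{2L\omega c|\sin\omega|}{|1-ce^{-i\omega}|^2}\,Q(\omega).$$
The Cauchy–Riemann equations give $\operatorname{Re}k'=\partial_\omega\operatorname{Im}k>0$ at $\omega_n$. The pair is therefore simple and crosses with positive speed.

At a smaller gain, a root can meet the line only at a double zero of $Q$. There $\operatorname{Im}k$ vanishes to exactly second order along the line, while
$$\partial_\omega\operatorname{Re}k=\partial_\omega\frac{\omega^2-L^2}{1-c\cos\omega}>0 .$$
So $k'\neq0$, and the curve $\{\operatorname{Im}k=0\}$ touches the line quadratically and stays locally on one side. The root moves along this curve and arrives from the left, so it returns to the left. Hence no root has $\operatorname{Re}z>L$ at $\kappa_L$.

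**Step 4: the normal form.** Let $z=L+i\omega$ be the critical root. Substitute $\zeta=Be^{i\omega\tau}+\bar Be^{-i\omega\tau}$ into the cubic terms of (3). The coefficient of $B|B|^2e^{i\omega\tau}$ is
$$-\tfrac12\kappa_LA(z)\big(g'''(0)+f'''(0)|A(z)|^2\big).$$
The spectral projection divides this by $1+\kappa_LA'(z)=-A(z)k'(z)$. The normal-form coefficient is therefore
$$\frac{\kappa_L}{2k'(z)}\big(g'''(0)+f'''(0)|A(z)|^2\big)+C_Lf''(0)^2 .$$
The last term collects the quadratic interactions. The constant $C_L$ depends only on $L$, and is finite because $0$ and $2i\omega$ are not characteristic roots. Since $\operatorname{Re}k'(z)>0$, the coefficient has negative real part when $f''(0)$ is small. The Hopf theorem applies.

**Step 5: constant histories and forcing.** Let $\chi(\xi)=\xi+L+\kappa A(\xi+L)$. For the linearized equation with history $1$, the Laplace transform of $\zeta-1$ is $-\chi(0)/(\xi\chi(\xi))$. Since $\chi(0)>0$, it has poles at the unstable roots. The constant direction is thus outside the stable subspace, and small nonzero constant histories are attracted to the cycle.

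Near the cycle, choose a time over which the unforced equation halves the distance to it. By Gronwall's inequality, a forcing of size $\delta'$ changes the solution by $O(\delta')$ over that time, and also over the finite initial approach. Iterating gives an eventual distance of $O(\delta')$. ∎

### B.6 Proof of Theorem 3

Take $N=1$ and the attack set $[-1,1]$, with uniform law $u$. Let $\varphi$ be smooth and nonconstant, with $|\varphi|\le1$ and $\int\varphi\,du=0$. For $0<\sigma\le U/2$, put
$$\Phi(m)=\beta\log\int e^{\sigma m\varphi/\beta}du .$$
This function is strictly convex, and its minimum is $\Phi(0)=0$.

For (a) and (b), take $\Theta=\{\pm1\}$, $\ell=U/2+\sigma\theta\varphi(x)$ and $\nu^0=u$. Let $m_t=\tanh Z_t$ be the mean of $\theta$ under $\mu_t$. Write $\hat m_t$ and $\bar m_T$ for its window average and full average. Then $Z$ is constant during the warm-up, and afterwards
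$$\dot Z_t=-\alpha\Phi'(\hat m_t),\qquad F(\bar\mu_T)-F^*=\Phi(\bar m_T).\tag{20}$$

**Case (a).** Let $W_\infty=\lim W$ and $\tau=(t-t_0)/W_\infty$. Then (20) becomes (3) with
$$L=0,\qquad g=\tanh,\qquad f=\frac{\Phi'}{\Phi''(0)},\qquad\kappa=\frac{\alpha W_\infty\sigma^2v}\beta,\qquad v=\int\varphi^2du .$$
There is an additive forcing, which is zero for constant $W$ and tends uniformly to zero as $t_0\to\infty$.

Choose $\varphi$ with $v>\max\{1/3,W_*/W_\infty\}$ and with $\int\varphi^3du$ nonzero but small. A small mean-zero perturbation of a smooth odd approximation to the sign function does this. We have
$$f''(0)=\frac\sigma{\beta v}\int\varphi^3du,\qquad f'''(0)=\frac{\sigma^2}{\beta^2v}\Big(\int\varphi^4du-3v^2\Big)<0 .$$
The value $\kappa=\pi^2/2$ is reached at some $\sigma<U/2$. Increase $\sigma$ slightly and apply Lemma 3.

Integrating (20) over one period of the cycle gives
$$0=\oint f(\hat m)=\oint\hat m+\big(\tfrac12f''(0)+o(1)\big)\oint\hat m^2\qquad(\kappa\downarrow\pi^2/2).$$
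The cycle is nonconstant, so $\oint\hat m^2>0$. Hence $\oint m=\oint\hat m\ne0$. Take $Z_0$ small and nonzero, and take $t_0$ large if $W$ is not constant. The solution then eventually stays so close to the cycle that its mean over every period is close to the mean of the cycle. Thus $\liminf|\bar m_T|>0$.

**Case (b).** Choose the game so that $\Phi(-1)>\Phi(1)$. For example, take $\int\varphi^3du<0$ and $\sigma$ small. Define $\tau_1\in(\frac12,1)$ and $\tau_2$ by
$$\Phi(1-2\tau_1)=\Phi(1),\qquad\tau_2=1+\tau_1+(1-\tau_1)\frac{|\Phi'(1-2\tau_1)|}{\Phi'(1)} .$$
We show that, for all large $Z_0$,
$$\bar m_T\to1-2\tau_1/\tau_2>0.\tag{21}$$

*The limiting cycle.* Consider $\zeta'(\tau)=-\alpha\Phi'(\hat m(\tau))$, where $\hat m(\tau)=\int_{\tau-1}^\tau m$, $|m|\le1$, and $m=\operatorname{sign}\zeta$ wherever $\zeta\ne0$. Start from $\zeta(0)=0$, with $m=1$ on $[-1,0)$. The solution passes through four stages.

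1. On $(0,\tau_1)$, we have $\hat m=1-2\tau$ and $\zeta=\frac\alpha2(\Phi(1-2\tau)-\Phi(1))<0$.
2. On $[\tau_1,1]$, we have $\hat m=1-2\tau_1<0$, and $\zeta$ increases linearly from $0$.
3. On $[1,1+\tau_1]$, $\hat m$ rises to $1$ with slope $2$. Here $\zeta=\zeta(1)+\frac\alpha2(\Phi(1)-\Phi(\hat m))\ge\zeta(1)$, with equality at both ends.
4. Then $\hat m=1$, and $\zeta$ decreases linearly to $0$ at time $\tau_2$.

The derivative is nonzero at each of the zeros $0$, $\tau_1$ and $\tau_2$, so this solution is unique on $[0,\tau_2]$. Since $\tau_2-\tau_1>1$, there are $\eta>0$ and $c_0\in(0,\alpha\Phi'(\frac12)]$ such that $\zeta(\tau_2-s)\ge2c_0s$ for $0\le s\le1+\eta$.

*The cycle repeats.* Call a time $t\ge t_0$ *good* if $Z_t=0$ and $Z_{t-s}\ge c_0s$ for $0\le s\le W(t)$. Take good times $t_n\to\infty$, possibly of different solutions, and put
$$\zeta_n(\tau)=Z_{t_n+\tau W(t_n)}/W(t_n).$$
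Since $|\partial_t\hat m_t|\le2/W(t)$, the derivatives $\zeta_n'$ are uniformly bounded and uniformly Lipschitz for $\tau\ge0$. Pass to a subsequence on which $\zeta_n$ converges locally in $C^1$ and the rescaled $m$ converges weakly-$*$.

We have $W\to\infty$ and $W'\to0$, so the limit solves the problem above. By $C^1$ convergence, $\zeta_n$ has a zero near $\tau_2$, and the corresponding time is good for large $n$. Consequently, every sufficiently late good time $t$ is followed by a good time $t+(\tau_2+o(1))W(t)$. The mean of $m$ between them is $1-2\tau_1/\tau_2+o(1)$. These intervals have length $o(t)$, so (21) follows once there is one sufficiently late good time.

*The cycle starts.* Until its first zero, $Z$ is nonincreasing. While $Z\ge1$, we have $\hat m\ge\tanh1>3/4$. So $Z$ reaches $1$, at a time $t'$ that tends to infinity with $Z_0$. The bound $\hat m\ge1/2$ persists for a further time $W(t')/8$, which exceeds $1/(\alpha\Phi'(\frac12))$ for large $Z_0$. Hence $Z$ reaches zero, with $\dot Z\le-\alpha\Phi'(\frac12)$ from $t_0$ onward. For large $Z_0$, this zero is a late good time. This proves (21).

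For the game of Section 5, $\Phi(m)\to\frac U2\max\{m/3,-m\}$ as $\beta\to0$. By convexity, $\Phi'$ converges locally uniformly away from $0$. Thus $\tau_1\to2/3$ and $\tau_2\to8/3$. The limit in (21) tends to $1/2$, and the excess loss tends to $U/12$.

**Case (c).** Let $\Theta$ be the unit circle and let $\mu^0$ be uniform. Take $\varphi(x)=x$ and
$$\ell(\theta,x)=U/2-\epsilon\cos\theta+\sigma x\sin\theta,\qquad\epsilon>0,\quad\sigma+\epsilon\le U/2 .$$
Let $m_t=\langle\mu_t,\sin\rangle$. Let $p_t$ be the mean of $x$ under $\nu_t$, with time average $\bar p_t$. Then $F^*=U/2-\epsilon$ and $F(\bar\mu_T)-F^*\ge\Phi(\bar m_T)$. After the warm-up, $\sigma p_t=\Phi'(\hat m_t)$.

Put $\zeta=-\sigma\bar p_t/\epsilon$. The density of $\mu_t$ is proportional to $\exp(\alpha\epsilon t(\cos\theta+\zeta\sin\theta))$. This is a von Mises law with concentration at least $\alpha\epsilon t$. Hence, uniformly in $\zeta$ as $t\to\infty$,
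$$m_t=g(\zeta)+o(1),\qquad g(\zeta)=\zeta/\sqrt{1+\zeta^2}.$$
Set $L=-\log(1-w)$ and $\tau=L^{-1}\log(t/t_0)$. Then
$$\zeta'=-L\zeta-\frac L\epsilon\Phi'(\hat m),\qquad\hat m=\frac Lw\int_0^1e^{-Ls}g(\zeta(\tau-s))\,ds+o(1).$$
The error is uniform over $\tau\ge0$ as $t_0\to\infty$. This is (3) with a small forcing, where
$$f(y)=\frac{w\,\Phi'(Ly/w)}{L\,\Phi''(0)},\qquad\kappa=\frac{L^2\sigma^2}{3\beta\epsilon w}.$$
Both $f$ and $g$ are odd and have negative third derivative at $0$.

Take $\sigma$ small, and choose $\epsilon=O(\sigma^2)$ so that $\kappa$ is slightly above $\kappa_L$. Let $\nu^0$ have density $1+3p_0x$ with respect to $u$, where $p_0$ is small and nonzero. The history of $\zeta$ is then a small nonzero constant. By Lemma 3, for large $t_0$ the solution eventually stays near a nonconstant cycle, so $\zeta\not\to0$.

Suppose that $\bar m_T\to0$. Since $W(t)/t\to w>0$, we would have $\hat m_t\to0$. Then $p_t\to0$ and $\zeta\to0$, a contradiction. Hence $\limsup\Phi(\bar m_T)>0$. ∎
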